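# An Exact Solvability Criterion for Doubly Stochastic Inverse Eigenvalue Problems with Small Non-Perron Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a self-conjugate list $\{1,\lambda_2,\dots,\lambda_n\}$, with power sums $s_k$, is the spectrum of an $n$-by-$n$ doubly stochastic matrix. We prove that there is an absolute constant $c>0$ such that, for every $n$ and every list with $\sum_{j\ge2}|\lambda_j|^3\le c$, this happens if and only if $s_1\ge0$ and $ns_2\ge s_1^2$. The same criterion decides the nonnegative inverse eigenvalue problem for these lists. For large $n$, any fixed $c<1/2$ can be used. The largest disc about the origin on which the criterion is valid has radius $(1+o(1))n^{-1/3}$. These results follow from a theorem for large $n$ that allows any fixed bound on $\sum_{j\ge 2}|\lambda_j|^3$, provided that the spectral gap and the higher trace inequalities have a fixed margin. Under the same assumptions, we give an exact criterion when off-diagonal entries of size $O(1/n)$ are prescribed in a principal submatrix whose order is a small constant times $n$.

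**Key words.** inverse eigenvalue problem, doubly stochastic matrix, nonnegative matrix, trace inequalities, prescribed entries

**AMS subject classifications.** 15A18, 15A29, 15B51, 65F18

## 1. Introduction.

A doubly stochastic matrix is an entrywise nonnegative square matrix whose rows and columns all have sum one. These are the transition matrices of the Markov chains that preserve the uniform distribution. We study the doubly stochastic inverse eigenvalue problem in the following form.

**DSIEP.** *Decide whether a self-conjugate list $\sigma=\{1,\lambda_2,\dots,\lambda_n\}$ is the spectrum of an $n$-by-$n$ doubly stochastic matrix.*

Put $s_k:=1+\sum_{j\ge2}\lambda_j^k$ and $\mu(\sigma):=\sum_{j\ge2}|\lambda_j|^3$. A nonnegative matrix $A$ satisfies $\operatorname{tr}A^k\ge\sum_xA_{xx}^k$. Its spectrum therefore obeys the inequalities $s_k\ge s_1^k/n^{k-1}\ge0$ of Johnson [4] and Loewy and London [9]. The first two are

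$$s_1\ge0,\qquad s_2\ge s_1^2/n. \tag{1.1}$$

Perfect and Mirsky [11] solved the DSIEP for $n=3$. For general $n$ there are sufficient conditions, many of them for real lists; see [3, 6, 10, 11, 12, 14]. Yao, Bai, Zhao, and Ching [17] assumed that a solution exists and searched for it with a Riemannian conjugate gradient method, also in the presence of prescribed entries. Their method found solutions of orders up to 3000 for lists whose non-Perron eigenvalues are complex and small. This raises the question of which lists of that kind are solvable.

More is known about the nonnegative inverse eigenvalue problem (NIEP), which drops the conditions on row and column sums [5]. A solution for $n=5$ was recently given in [16]. Boyle and Handelman [1] characterized the lists that become realizable after zeros are appended, and Laffey [7] gave a construction by Hessenberg matrices when the power sums are positive. The result closest in form to ours is due to Laffey and Šmigoc [8]: if the non-Perron eigenvalues lie in the closed left half of the unit disc, then (1.1) decides the NIEP. These results do not give doubly stochastic matrices of order $n$, and the two problems are known to differ [4].

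In this paper, we solve both problems exactly, in all orders, on a ball whose radius does not depend on the order. Our results are as follows.

- There is an absolute $c>0$ such that (1.1) is necessary and sufficient for the DSIEP, and for the NIEP, whenever $\mu(\sigma)\le c$. Any fixed $c<1/2$ works for large $n$ (Theorem 4.5).
- For large $n$, (1.1) remains sufficient under any fixed bound on $\mu(\sigma)$, if the spectral gap, $s_3-s_1^3/n^2$, and all $s_k$ with $k\ge4$ are bounded below by a fixed $\varepsilon>0$ (Theorem 4.4).
- Under these assumptions, off-diagonal entries of size $O(1/n)$ can be prescribed in a principal submatrix of order $\gamma n$, with $\gamma>0$ small. One explicit term is then added to (1.1) (Theorem 5.1).
- The largest disc containing $\lambda_2,\dots,\lambda_n$ on which (1.1) is always sufficient has radius $(1+o(1))n^{-1/3}$. The exponent 3 in $\mu(\sigma)$ cannot be increased (Theorem 6.1).

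No zeros are appended, no condition is placed on the arguments of the eigenvalues, and equality is allowed in (1.1). To our knowledge, no exact criterion was previously known for the DSIEP on such a ball. For comparison, the elementary construction by normal matrices covers the disc of radius $1/n$.

The main difficulty is the case of equality. If $s_2=s_1^2/n$, then every solution has a constant diagonal and $A_{xy}A_{yx}=0$ for all $x\ne y$. At least $n(n-1)/2$ entries must then vanish. We first build a matrix with the exact spectrum and unit row and column sums, which is close to a shift plus a small constant matrix. This step uses Hessenberg matrices, in the spirit of [7], and Brauer's rank-one perturbation [2], which was used to balance column sums in [12]. We then conjugate by a matrix near the identity that removes the unwanted cycles of length two. The conjugating matrix comes from Brouwer's fixed point theorem.

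We index rows and columns by $0,\dots,n-1$, and entries outside this range are zero. Let $\mathbf e$ be the vector of ones, $e_x$ the unit vectors, $E_{xy}:=e_xe_y^T$, $J:=\mathbf e\mathbf e^T/n$, and $[A,B]:=AB-BA$. Let $S:=\sum_xE_{x,x+1}$ be the shift. We write $\|A\|$ for the largest absolute row or column sum, and $|A|_*:=n\max|A_{xy}|$. Thus

$$\|A\|\le|A|_*,\qquad |AB|_*\le\|A\|\,|B|_*,\qquad |BA|_*\le\|A\|\,|B|_* .$$

The letter $C$ denotes absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on the fixed parameters $M,\varepsilon,\kappa$ introduced below, but they are uniform in the list and in the indices.

Section 2 contains preliminaries. Section 3 gives the basic construction, and section 4 proves the solvability theorems. Section 5 treats prescribed entries, section 6 treats sharpness and examples, and section 7 concludes.

## 2. Preliminaries.

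We use Brauer's theorem [2]: if $H\mathbf e=\lambda\mathbf e$, then $H+\mathbf ev^T$ has the spectrum of $H$ with one copy of $\lambda$ replaced by $\lambda+v^T\mathbf e$.

For a power series $g=\sum g_kt^k$, put $\|g\|_R:=\sum|g_k|R^k$. This norm is submultiplicative. The next lemma converts a slowly varying sequence of series into a recurrence.

**Lemma 2.1.** *Fix $1<\varrho<R$. Let $f_x$, $x\in\mathbb Z$, be power series with constant term 1 such that $f_{x+1}=(1-g_x)f_x$, where $g_x=0$ for $x<0$ and $\|g_x\|_R\le\theta$ for all $x$. Define $a_x=\sum_{k\ge1}a_{x,k}t^k$ by the formal identity*

$$f_x-f_{x+1}=\sum_{k\ge1}a_{x,k}t^kf_{x+1-k}. \tag{2.1}$$

*If $\theta$ is small enough, then $\|a_x\|_\varrho\le\theta$. If $\tilde f_x$ is a second such sequence and $\|g_x-\tilde g_x\|_R\le\theta'$ for all $x$, then*

$$\|a_x-\tilde a_x-(g_x-\tilde g_x)\|_\varrho\le C_1\theta\theta'.$$

*The bound required of $\theta$ and the constant $C_1$ depend only on $\varrho$ and $R$.*

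*Proof.* We use induction on $x$; for $x<0$ we have $a_x=0$. Represent a series by its coordinates $(c_k)$ in the basis $\mathsf e_k:=t^kf_{x-k}$, $k\ge0$, with norm $\sum|c_k|\varrho^k$. Let $\mathsf M$ be multiplication by $t$, and put

$$\mathsf S\mathsf e_k:=\mathsf e_{k+1},\qquad \mathsf A\mathsf e_k:=\sum_{j\ge1}a_{x-k-1,j}\,\mathsf e_{k+j}.$$

Multiplying (2.1) at the index $x-k-1$ by $t^{k+1}$ gives $\mathsf M(I+\mathsf A)=\mathsf S$. By induction $\|\mathsf A\|\le\theta$. Hence $\|\mathsf M\|\le\varrho/(1-\theta)\le R':=(\varrho+R)/2$.

At the index $x$, (2.1) says

$$\sum_ka_{x,k}\,\mathsf e_{k-1}=\sum_kg_{x,k}\,\mathsf M^{k-1}\mathsf e_0 .$$

Taking norms gives $\|a_x\|_\varrho/\varrho\le\theta/R$, which proves the first claim.

For the second claim, regard the operators of both sequences as acting on coordinates. The coordinates of $(a_x-\tilde a_x-g_x+\tilde g_x)/t$ are

$$\sum_k(g_{x,k}-\tilde g_{x,k})(\mathsf M^{k-1}-\mathsf S^{k-1})\mathsf e_0+\sum_k\tilde g_{x,k}(\mathsf M^{k-1}-\tilde{\mathsf M}^{k-1})\mathsf e_0 .$$

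Put $\Theta:=\sup_{y<x}\|a_y-\tilde a_y\|_\varrho$. Then $\|\mathsf M-\mathsf S\|\le2\varrho\theta$ and $\|\mathsf M-\tilde{\mathsf M}\|\le2\varrho\Theta$. Since $k(R'/R)^k$ is bounded, the displayed vector has norm at most a constant times $\theta(\theta'+\Theta)$. For small $\theta$, this propagates the bound $\Theta\le2\theta'$ and proves the claim. ∎

Next we fix a zero pattern. Let $\tau(s):=1$ if $s-(n-1)$ is congruent modulo 16 to one of $-3,\dots,4$, and $\tau(s):=-1$ otherwise. Thus $\tau(s+8)=-\tau(s)$. Define the sets of positions

$$\mathcal A:=\{x-y\ge2,\ \tau(x+y)=1\}\cup\{y-x\ge2,\ \tau(x+y)=-1\},\qquad \mathcal Z:=\{(y,x):(x,y)\in\mathcal A\}.$$

They partition the positions with $|x-y|\ge2$. Along each such diagonal they alternate in runs of four, cut off at the ends.

Call a position with $x-y\ge2$ *central* if $-3\le x+y-(n-1)\le4$. Central positions belong to $\mathcal A$. On the diagonal $x-y=k\ge2$, the sums $x+y$ are symmetric about $n-1$. Hence this diagonal either has exactly four central positions or consists entirely of central positions.

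## 3. Doubly stochastic inverse eigenvalue problem.

### 3.1. Reformulation.

Fix $M\ge1$ and $0<\varepsilon<1$. We call $\sigma$ *$(M,\varepsilon)$-admissible* if it satisfies (1.1) and

$$\mu(\sigma)\le M,\qquad \max_{j\ge2}|\lambda_j|\le1-\varepsilon,\qquad s_3\ge s_1^3/n^2+\varepsilon,\qquad s_k\ge\varepsilon\quad(k\ge4). \tag{3.1}$$

The last three conditions are necessary for solvability when $\varepsilon=0$.

Put $\xi:=s_1/n$ and $\Delta:=s_2-s_1^2/n$. For an admissible list, Hölder's inequality gives

$$0\le\xi\le n^{-1}+(M/n)^{1/3},\qquad n\xi^3\le M+o(1),\qquad s_2=O(n^{1/3}). \tag{3.2}$$

With $\lambda_1:=1$, we also have

$$\sum_{j=1}^n(\lambda_j-\xi)^3=s_3-3\xi s_2+2n\xi^3=s_3-n\xi^3-3\xi\Delta. \tag{3.3}$$

We distinguish the cases $\xi\Delta\ge\varepsilon/6$ and $\xi\Delta<\varepsilon/6$. The second reduces to trace zero.

**Lemma 3.1.** *Let $\sigma$ be $(M,\varepsilon)$-admissible with $\xi\Delta<\varepsilon/6$, and let $n$ be large. Then the list $\sigma'$ of the numbers $\lambda_j':=(\lambda_j-\xi)/(1-\xi)$ is $(9M,\varepsilon/2)$-admissible and has trace zero. If a doubly stochastic matrix $A'$ has spectrum $\sigma'$, then $\xi I+(1-\xi)A'$ is doubly stochastic with spectrum $\sigma$.*

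*Proof.* We have $s_1'=0$ and $s_2'=\Delta/(1-\xi)^2\ge0$. By (3.3), $s_3'\ge\varepsilon/2$. By (3.2), $\mu(\sigma')\le9M$ and $|\lambda'_j-\lambda_j|=O(n^{-1/3})$. Thus $|\lambda_j'|\le1-\varepsilon/2$ for $j\ge2$. For $k\ge4$,

$$|s_k'-s_k|\le O(n^{-1/3})\,k(1-\varepsilon/2)^{k-4}\big(\mu(\sigma)+\mu(\sigma')\big)=o(1)$$

uniformly in $k$. The last assertion is clear. ∎

### 3.2. The basic construction.

Let $\kappa>0$ be small in terms of $M$ and $\varepsilon$, and put

$$\delta:=1-\kappa,\qquad \ell:=\lceil\kappa^{-2}\rceil,\qquad m:=\lceil n^{3/4}\rceil,\qquad r_k:=1+\delta^{-k}(s_k-1).$$

The $r_k$ are the power sums of $\{1,\lambda_2/\delta,\dots,\lambda_n/\delta\}$. From now on, $n$ is large in terms of $M,\varepsilon,\kappa$.

We use two tent functions. The first is $u_k:=\ell^{-2}\max\{0,\ell-|k-2\ell|\}$. It has sum 1, height $1/\ell$, and increments at most $\ell^{-2}$ in modulus. The second, $w_x$, is proportional to $\max\{0,n/4-|x-n/2|\}$ and has sum 1. Thus $w_x\le C/n$ and $|w_{x+1}-w_x|\le C/n^2$. With $\bar u_y:=u_{n-1-y}$, set

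$$U:=ue_0^T-\operatorname{diag}(u)S+e_{n-1}\bar u^T .$$

The matrix $S+U$ is stochastic, and its column sums differ from 1 by at most $1/\ell$.

**Proposition 3.2.** *Let $\sigma$ be $(M,\varepsilon)$-admissible. Let $T$ be a real tridiagonal matrix with $T_{x,x+1}=1$, $T_{xx}=d_x=O(n^{-1/3})$, and $T_{x,x-1}=c_x=O(n^{-2/3})$, where $d_x=c_x=0$ unless $m\le x\le n-m$. Suppose that*

$$\operatorname{tr}T=r_1,\qquad \operatorname{tr}T^2=r_2,\qquad \operatorname{tr}T^3\le r_3. \tag{3.4}$$

*Put $\theta:=n^{-3/4}+\max_x(|d_x|+|c_x|)$. Then there is a real matrix $A_0$ with spectrum $\sigma$ and $A_0\mathbf e=A_0^T\mathbf e=\mathbf e$ such that*

$$A_0=\delta(S+U+B+V)+\kappa J+N,\qquad |N|_*\le C\kappa^2, \tag{3.5}$$

*where $B$ and $V$ have the following properties.*

(i) *$B$ is supported in the rows $m\le x\le n/2$, and $B_{xy}=O(1/(x\log n))$. Off the superdiagonal, $B$ is nonnegative and supported on the positions of $\mathcal A$ with $2\le x-y<\ell$.*

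(ii) *$V$ is tridiagonal, with $V_{xx}=d_x$, $V_{x,x-1}=c_x'=c_x(1+O(\theta))$, and $V_{x,x+1}=-d_x-c'_x-\varphi w_x$ for a scalar $\varphi=O(1)$.*

*Proof. Step 1: factorization.* Put $\pi_k:=\prod_{i<k}(1-u_i)$ and

$$F_-(t):=1-\sum_ku_k\pi_kt^{k+1},\qquad F_+(t):=1-\sum_ku_kt^{k+1},\qquad F(t):=(1-t)\prod_{j\ge2}(1-\lambda_jt/\delta).$$

Since $\sum u_k\pi_k=1-\pi_{3\ell}<1$, the polynomial $F_-$ has no zero in the closed unit disc. Since the support of $u$ contains consecutive integers, the only zero of $F_+$ there is a simple zero at 1. Choose $R\in(1,1+\varepsilon/4]$, independent of $n$, such that $F_-F_+/(1-t)$ has no zero in $|t|\le R$.

Define $\varphi_k$ by

$$F=F_-F_+\det(I-tT)\exp\Big(-\sum_{k\ge1}\varphi_kt^k\Big).$$

Writing $-\log(F_-F_+)=\sum\psi_kt^k$, we get

$$\varphi_k=(r_k-\operatorname{tr}T^k)/k-\psi_k .$$

We estimate the three terms.

The coefficient of $t^k$ in $(1-F_\pm)^j$ is at most $1/\ell$, and it vanishes unless $k/(3\ell)\le j\le k/\ell$. Hence $\psi_k=0$ for $k\le\ell$, and $0\le\psi_k\le6/\ell$ for all $k$.

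A diagonal similarity makes all entries of $T$ of size $O(n^{-1/3})$. Hence $|\operatorname{tr}T^k|\le n\,(O(n^{-1/3}))^k$.

Take $\kappa\le\varepsilon/2$. For $k\ge3$ we have $|r_k-1|\le M(1-\varepsilon)^{k-3}(1-\varepsilon/2)^{-k}$. This is at most $1/2$ for $k\ge k_1(M,\varepsilon)$. For $4\le k<k_1$ we have $\delta^kr_k\ge\varepsilon-k\kappa\ge\varepsilon/2$ if $\kappa$ is small. We may also assume $\ell\ge k_1$.

These estimates and (3.4) give

$$\varphi_1=\varphi_2=0,\qquad \varphi_k\ge0\ \ (3\le k\le\ell),\qquad |\varphi_k|\le8/\ell\ \ (k>\ell),\qquad \sum_k|\varphi_k|R^k=O(1). \tag{3.6}$$

The last bound also uses $R(1-\varepsilon)<1-\varepsilon/2$ and the fact that $\sum(1/k-\psi_k)t^k=\log\big(F_-F_+/(1-t)\big)$ is analytic on a neighborhood of $|t|\le R$.

*Step 2: distribution over the rows.* We choose numbers $b_{x,k}$ with $\sum_xb_{x,k}=\varphi_k$.

- For $k\le2$, put $b_{x,k}:=0$.
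- For $3\le k\le\ell$, let $b_{x,k}$ be proportional to $1/x$ on those $x\in[m,n/2]$ with $(x,x+1-k)\in\mathcal A$, and zero otherwise. Then $0\le b_{x,k}=O(1/(x\log n))$.
- For $k>\ell$, put $b_{x,k}:=\varphi_kw_x$.

The series $b_x:=\sum_kb_{x,k}t^k$ satisfy $\|b_x\|_R=O(n^{-3/4})$.

Let $D_x$ be the leading principal minor of order $x$ of $I-tT$, with $D_x:=1$ for $x\le0$ and $D_x:=D_n$ for $x\ge n$. Put

$$\tilde f_x:=F_-D_x,\qquad f_x:=\tilde f_x\exp\Big(-\sum_{i<x}b_i\Big).$$

Then $f_x=F_-$ for $x\le m$, and $f_x=F/F_+$ for $x>n-m$.

We use the notation of Lemma 2.1. The three-term recurrence for $D_x$ gives $\tilde a_x=d_xt+c_xt^2$ and $\tilde g_x=d_xt+c_xt^2/(1-\tilde g_{x-1})$. By induction, $\|\tilde g_x\|_R=O(\theta)$. Moreover $g_x-\tilde g_x=(1-\tilde g_x)(1-e^{-b_x})$. Since $\theta=O(n^{-1/3})$, Lemma 2.1 with $\varrho:=\sqrt R$ yields

$$\|a_x-d_xt-c_xt^2-b_x\|_\varrho=O(\theta n^{-3/4})=O(n^{-13/12}). \tag{3.7}$$

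Also, $a_x=0$ unless $m\le x\le n-m$.

*Step 3: a Hessenberg matrix.* Write $f_x=\sum_if_{x,i}t^i$, and put

$$p_x(z):=\sum_{i=0}^xf_{x,i}z^{x-i}\quad(0\le x<n),\qquad p(z):=z^nF(1/z).$$

Comparing the coefficients of degree at most $x+1$ in (2.1) gives

$$zp_x=p_{x+1}+\sum_{k=1}^{x+1}a_{x,k}p_{x+1-k}-f_{x,x+1}p_0\qquad(0\le x\le n-2).$$

In the same way, the identity $f_{n-1}-F=\sum_ku_kt^{k+1}f_{n-1-k}$ gives

$$zp_{n-1}=p+\sum_ku_kp_{n-1-k}-f_{n-1,n}p_0 .$$

Put $h_x:=p_x(1)$. For $x\le m$ we have $h_x=\pi_x$ and $-f_{x,x+1}=u_x\pi_x$. For every $x$, both $\|f_x\|_R$ and $1/f_x(1)$ are positive and at most $\exp(O(n^{2/3}))$. Since $m\ge n^{3/4}$, it follows that for $x\ge m$ both $h_x/f_x(1)-1$ and $f_{x,x+1}/h_x$ are smaller than every power of $1/n$. In particular, $h_x>0$, and $h_{x+1}/h_x=1+O(\theta)$ for $x\ge3\ell$.

Let $H$ be the matrix of multiplication by $z$ modulo $p$ in the basis $p_x/h_x$:

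$$zp_x/h_x\equiv\sum_yH_{xy}\,p_y/h_y\pmod p .$$

Its characteristic polynomial is $p$. Evaluation at $z=1$ shows that $H\mathbf e=\mathbf e$.

The rows of $H$ with $x<m$ equal those of $S+U$. The rows with $x>n-m$ differ from those of $S+U$ by $o(1/n)$ in each entry.

In the other rows, $H_{x,x+1-k}=a_{x,k}h_{x+1-k}/h_x$ for $k\ge1$, apart from the negligible extra term in column 0. The ratio $h_{x+1-k}/h_x$ equals $e^{O(k\theta)}$ when $x+1-k\ge3\ell$. For the remaining $k$ it is $O(e^{O(k\theta)})$, and $k>m-3\ell$. Put $c_x':=c_xh_{x-1}/h_x$. By (3.7) and the weights $\varrho^k$ in that estimate, the entries $H_{x,x+1-k}$, $k=1,2,3,\dots$, differ from

$$d_x,\quad c_x',\quad b_{x,3},\quad b_{x,4},\ \dots$$

by a total of $O(n^{-13/12})$. The superdiagonal entry is determined by the row sum.

Let $B$ have the entries $b_{x,k}$ at $(x,x+1-k)$ for $3\le k\le\ell$, and minus their sum at $(x,x+1)$. Define $V$ as in (ii), with $\varphi:=\sum_{k>\ell}\varphi_k$. By (3.6),

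$$H=S+U+B+V+N_0,\qquad |N_0|_*\le C/\ell .$$

*Step 4: column sums.* Since $\|B+V\|=o(1)$, the column sums of $H$ differ from 1 by at most $C/\ell$. Put

$$v:=(\mathbf e-\delta H^T\mathbf e)/n,\qquad A_0:=\delta H+\mathbf ev^T .$$

Then $v^T\mathbf e=\kappa$, so $A_0$ has unit row and column sums. By Brauer's theorem, its spectrum is $\sigma$. Finally, $|\mathbf ev^T-\kappa J|_*\le C/\ell\le C\kappa^2$, which gives (3.5). ∎

### 3.3. Positive solutions.

The first of our two cases needs no further correction.

**Proposition 3.3.** *If $\sigma$ is $(M,\varepsilon)$-admissible and $\xi\Delta\ge\varepsilon/6$, then $T$ can be chosen so that every entry of $A_0$ is at least $\kappa/(2n)$.*

*Proof.* By (3.2), the assumption implies that $s_1\to\infty$, $\Delta\to\infty$, and $\Delta\ge\varepsilon n\xi^2/(12M)$.

Put $\eta:=\varepsilon/(48M)$. Choose two disjoint, nonadjacent intervals in $[m,n-m]$ with $n_1:=\lfloor(1-\eta)n\rfloor$ and $n_2:=\lfloor\eta n/2\rfloor$ indices. Set $d_x:=r_1/n_1$ on the first and $c_x:=(r_2-r_1^2/n_1)/(2n_2)$ on the second, and let all other $d_x,c_x$ be zero. These numbers have the sizes required in Proposition 3.2. The two equalities in (3.4) hold, and $\operatorname{tr}T^3=r_1^3/n_1^2$.

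We have $0\le\delta r_1=s_1-\kappa\le s_1$ and $n/n_1\le1+2\eta$. Hence, for $\kappa\le\varepsilon/6$,

$$\delta^2(r_2-r_1^2/n_1)\ge\Delta-2\kappa-2\eta n\xi^2\ge\Delta/2-2\kappa>0,$$

$$\delta^3(r_3-r_1^3/n_1^2)\ge\varepsilon-3\kappa-5\eta\,n\xi^3>0 .$$

So (3.4) holds and $d_x,c_x\ge0$. Therefore $S+U+B+V$ is nonnegative. For small $\kappa$, the entries of $\kappa J+N$ are at least $\kappa/(2n)$. ∎

## 4. Exact solvability.

We now let $\sigma$ be $(M,\varepsilon)$-admissible with $s_1=0$. Then $r_1=-\kappa/\delta$. In Proposition 3.2, take

$$d_x:=r_1w_x,\qquad c_x:=\tfrac12\Big(r_2-\sum_yd_y^2\Big)w_x .$$

The equalities in (3.4) hold. The inequality holds because $\operatorname{tr}T^3=O(n^{-2/3})$ and $\delta^3r_3\ge\varepsilon-3\kappa$.

Here $\theta=O(n^{-2/3})$, so $c'_x-c_x=O(n^{-4/3})$. We absorb this error into $N$. With $W:=\operatorname{diag}(w)$, formula (3.5) becomes

$$A_0=A_*+\kappa Y_0+N,\qquad A_*:=\delta(S+U+B)+V_1,\qquad Y_0:=J-W, \tag{4.1}$$

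where $|N|_*\le C\kappa^2$ and $V_1=W(\beta_-S^T+\beta_+S)$ for scalars $\beta_\pm=O(n^{1/3})$.

Put

$$\mathcal E:=\{(0,k),\ (n-1-k,n-1):\ \ell<k<3\ell\}.$$

These are the transposes of the positions off the superdiagonal at which $U$ is nonzero. Let $\mathcal K$ be the linear space of matrices $K$ such that

- $K$ vanishes on $\mathcal Z\cup\mathcal E$;
- the diagonal of $K$ is constant;
- $K_{x,x-1}$ is a constant multiple of $w_x$.

We shall conjugate $A_0$ into $A_*+\mathcal K$. The basic identities are

$$[S,X]_{xy}=X_{x+1,y}-X_{x,y-1},\qquad [S,E_{ab}]=E_{a-1,b}-E_{a,b+1}. \tag{4.2}$$

Thus a commutator with $S$ moves mass along diagonals.

Call $X$ *$\eta$-balanced* if every sum of consecutive entries in a row or column has modulus at most $\eta/n$. In particular, $|X|_*\le\eta$.

**Lemma 4.1.** (a) *There is a linear map $Y\mapsto X^{(1)}$ such that $X^{(1)}$ is $C|Y|_*$-balanced and $Y+[S,X^{(1)}]$ vanishes on $\mathcal Z$.*

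(b) *There is a $C$-balanced matrix $X^{(1)}$ such that $Y_0+[S,X^{(1)}]$ vanishes on $\mathcal Z$ and is at least $1/n$ on $\mathcal A$.*

*Proof.* (a) Let $(x,y)\in\mathcal Z$. Below the main diagonal, at most four steps along the diagonal of $(x,y)$, toward its center, lead to $\mathcal A$. Above the main diagonal, at most four steps down and to the right lead to $\mathcal A$ or out of the matrix. By (4.2) and telescoping, there is a signed sum $X$ of at most four matrix units near $(x,y)$ such that $E_{xy}+[S,X]$ is supported on $\mathcal A$.

We now make the row and column sums of $X$ zero, using rectangle moves of the kind familiar from [13]. Call $(a,b)$ *free* if $|a-b|\ge3$ and $\tau(a+b-1)=\tau(a+b+1)=\operatorname{sign}(a-b)$. Then $[S,E_{ab}]$ is supported on $\mathcal A$. In each triangle, the condition on $\tau$ says that $a+b$ lies in a set of six consecutive residues modulo 16.

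Given any $(a,b)$, choose intervals $I_1,I_2$ of 16 indices, within distance 100 of $a,b$ respectively, such that each of the sets

$$\{a\}\times I_2,\qquad I_1\times\{b\},\qquad I_1\times I_2$$

consists of positions whose two indices differ by at least 3. Each set lies in one triangle. Let $Q_1,Q_2,Q_3$ be the corresponding sets of six residues. The set $Q_1+Q_2-Q_3$ contains all 16 residues, so $a+b\equiv q_1+q_2-q_3$ with $q_i\in Q_i$.

Choose $b'\in I_2$ and $a'\in I_1$ with $a+b'\equiv q_1$ and $a'+b\equiv q_2$. Then $a'+b'\equiv q_3$, so $(a,b')$, $(a',b)$, and $(a',b')$ are free. Replace every unit $E_{ab}$ in $X$ by

$$E_{ab}-E_{ab'}-E_{a'b}+E_{a'b'} .$$

The resulting matrix $X^{xy}$ has zero row and column sums and bounded entries, and it is supported within distance $C$ of $(x,y)$. The matrix $E_{xy}+[S,X^{xy}]$ is still supported on $\mathcal A$.

Set $X^{(1)}:=\sum_{(x,y)\in\mathcal Z}Y_{xy}X^{xy}$. Only the terms near the two ends of an interval contribute to a sum over that interval. This proves (a).

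(b) Put

$$P(s):=-\tfrac12\big(\tau(s+1)+\tau(s+3)+\tau(s+5)+\tau(s+7)\big).$$

Then $P(s+1)-P(s-1)=\tau(s)$ and $P(s+8)=-P(s)$.

For $b>a$, set $nX^{(1)}_{ab}:=-P(a+b)$. Then $n[S,X^{(1)}]_{xy}=-\tau(x+y)$ for $y-x\ge2$, so the claim holds above the diagonal. For $0\le a-b\le2$, set $X^{(1)}_{ab}:=0$.

On the diagonal $x-y=k\ge2$, let $\chi_k$ be the sum of $\tau(x+y)$ and let $\nu_k$ be the number of central positions. We have $|\chi_k|\le\nu_k$, because either $\nu_k=4$ or all positions are central. Put $z_{xy}:=\tau(x+y)-\chi_k/\nu_k$ at the central positions and $z_{xy}:=\tau(x+y)$ elsewhere. These numbers have sum zero along the diagonal. Set

$$nX^{(1)}_{b+k+1,b}:=\sum_{y=0}^bz_{y+k,y}.$$

Then $n[S,X^{(1)}]_{xy}=z_{xy}$. The number $1+z_{xy}$ is zero on $\mathcal Z$ and at least 1 on $\mathcal A$, as required.

The entries of $nX^{(1)}$ are bounded. For $a-b\ge3$, telescoping gives

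$$nX^{(1)}_{ab}=\begin{cases}P(a+b)-P(a-b-2),&a+b\le n-4,\\ P(a+b)-P(2n-a+b),&a+b\ge n+4.\end{cases}$$

These two expressions, and also $-P(a+b)$, change sign when $a$ or $b$ increases by 8. Apart from boundedly many entries, each row and column consists of at most three intervals on which one of the expressions applies. Hence $X^{(1)}$ is $C$-balanced. ∎

**Lemma 4.2.** *There are a linear map $Y\mapsto(X(Y),K(Y))$ and a pair $(X_0,K_0)$ such that the triples $(Y,X(Y),K(Y))$ and $(Y_0,X_0,K_0)$ have the following properties. Write the triple as $(Y,X,K)$ and put $\eta:=|Y|_*$.*

(i) *$X\mathbf e=X^T\mathbf e=0$. Moreover $X=X'+X''$, where $|X'|_*\le C\eta$, $\|X''\|\le C\eta$, and $X''$ is supported on $0\le x-y\le2$. For $X(Y)$, both parts are linear in $Y$.*

(ii) *$K\in\mathcal K$ and $|K|_*\le C\eta$.*

(iii) *$|Y+[A_0,X]-K|_*\le C\kappa\eta$.*

*In addition, $K_0$ is at least $1/n$ on $\mathcal A\setminus\mathcal E$.*

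*Proof.* Take $X^{(1)}$ from Lemma 4.1(a) for the linear map, and from Lemma 4.1(b) for $(X_0,K_0)$. Put $Y_1:=Y+[S,X^{(1)}]$. The remaining steps are linear and are the same in both cases.

*The positions in $\mathcal E$.* Set

$$X^{(2)}:=\sum_{\ell<k<3\ell}\big((Y_1)_{0,k}E_{0,k-1}-(Y_1)_{n-1-k,n-1}E_{n-k,n-1}\big).$$

By (4.2), adding $[S,X^{(2)}]$ to $Y_1$ replaces the entries in $\mathcal E$ by zero and changes nothing else. The matrix

$$D:=e_{n-1}(\bar u^TX^{(2)})-(X^{(2)}u)e_0^T$$

is supported at $(0,0)$ and $(n-1,n-1)$, and $|D|_*\le C\eta$. Put $Y_2:=Y_1+[S,X^{(2)}]+D$.

*The diagonal and subdiagonal.* Define $\alpha_0=\alpha'_0=\alpha_1'=0$ and

$$\alpha_{x+1}-\alpha_x:=\frac{\operatorname{tr}Y_2}{n}-(Y_2)_{xx}\quad(0\le x<n),$$

$$\alpha'_{x+1}-\alpha'_x:=w_x\sum_i(Y_2)_{i,i-1}-(Y_2)_{x,x-1}\quad(1\le x<n).$$

Then $\alpha_n=\alpha_n'=0$. Let $X^{(3)}$ have the entries $\alpha_x$ at $(x,x-1)$, $\alpha_x'$ at $(x,x-2)$, and $-\alpha_x-\alpha_x'$ at $(x,x)$. Its row sums are zero, its column sums are at most $C\eta/n$ in modulus, and

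$$|X^{(3)}_{x+1,y+1}-X^{(3)}_{xy}|\le C\eta/n\qquad\text{for all }x,y\in\mathbb Z. \tag{4.3}$$

Consequently,

$$|X^{(3)}_{xy}|\le C\eta\,\big(1+\min\{x,n-1-x\}\big)/n. \tag{4.4}$$

The matrix $[S,X^{(3)}]$ is tridiagonal, and $|[S,X^{(3)}]|_*\le C\eta$. Put

$$\tilde X:=X^{(1)}+X^{(2)}+X^{(3)},\qquad K:=Y+[S,\tilde X]+D,\qquad X:=(I-J)\tilde X(I-J).$$

By construction, (ii) holds. On $\mathcal A\setminus\mathcal E$ we have $K=Y_1$, which gives the claim about $K_0$.

The row and column sums of $\tilde X$ are $O(\eta/n)$, so $|X-\tilde X|_*=O(\eta/n)$. Thus (i) holds with $X'':=X^{(3)}$. Since $\|A_0\|\le C$, it suffices to prove (iii) with $\tilde X$ in place of $X$. We treat the terms of (4.1) in turn.

*The term $U$.* For any matrix $G$,

$$[U,G]=u(e_0^TG)-(Ge_{n-1})\bar u^T-[\operatorname{diag}(u)S,G]-(Gu)e_0^T+e_{n-1}(\bar u^TG).$$

For $G=X^{(1)}$ or $X^{(2)}$, the first three terms have $|\cdot|_*$-norm at most $C\eta/\ell$. For $X^{(1)}$, so do the last two, by summation by parts: $X^{(1)}$ is balanced and $u$ has total variation $2/\ell$. For $X^{(2)}$, the last two terms add up to $D$.

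For $G=X^{(3)}$, the first two terms are bounded by $C\eta/\ell$ because of (4.4). For the others we use

$$[\operatorname{diag}(u)S,G]_{xy}=u_x[S,G]_{xy}+(u_x-u_{y-1})G_{x,y-1},$$

$$(Gu)_x=\sum_yG_{xy}(u_y-u_x),\qquad (\bar u^TG)_y=\sum_x(\bar u_x-\bar u_y)G_{xy}+\bar u_y(\mathbf e^TG)_y .$$

The relevant differences of $u$ and $\bar u$ are at most $2\ell^{-2}$. They vanish except within distance $C\ell$ of an end, where $|G_{xy}|\le C\ell\eta/n$ by (4.4). So all three expressions are at most $C\eta/(\ell n)$. Altogether,

$$|[U,\tilde X]-D|_*\le C\eta/\ell .$$

*The term $B$.* We have $|\tilde X_{xy}|\le C\eta(1+\min\{x,y\})/n$. Each row and column of $B$ has at most $\ell$ nonzero entries, with $|x-y|<\ell$ and size $O(1/(x\log n))$. Hence $|[B,\tilde X]|_*=O(\eta/\log n)$.

*The term $V_1$.* Its commutator with $X^{(1)}+X^{(2)}$ has $|\cdot|_*$-norm $O(n^{-2/3}\eta)$, since $\|V_1\|=O(n^{-2/3})$. For $G=X^{(3)}$,

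$$[V_1,G]_{xy}=\sum_\pm\beta_\pm\big(w_x(G_{x\pm1,y}-G_{x,y\mp1})+(w_x-w_{y\mp1})G_{x,y\mp1}\big).$$

By (4.3) and the bounds on $w$, this is $O(n^{-5/3}\eta)$. Hence $|[V_1,\tilde X]|_*=O(n^{-2/3}\eta)$.

*The remaining terms.* We have $|[\kappa Y_0+N,\tilde X]|_*\le C\kappa\|\tilde X\|\le C\kappa\eta$. Replacing the factor $\delta$ by 1 costs at most $C\kappa\eta$.

Adding these bounds gives $|[A_0,\tilde X]-[S,\tilde X]-D|_*\le C\kappa\eta$, which is (iii). ∎

**Proposition 4.3.** *For large $n$, every $(M,\varepsilon)$-admissible list with $s_1=0$ is the spectrum of a doubly stochastic matrix.*

*Proof.* For $|Y|_*\le\kappa$, put

$$X:=\kappa X_0+X(Y),\qquad K:=\kappa K_0+K(Y).$$

By Lemma 4.2, $\|X\|\le C\kappa<1/4$ and $|[A_0,X]|_*\le C\kappa$. The matrix

$$A(Y):=(I+X)^{-1}A_0(I+X)=A_0+(I+X)^{-1}[A_0,X]$$

has spectrum $\sigma$ and unit row and column sums. Define $\Phi(Y)$ by

$$A(Y)=A_*+K-Y+\Phi(Y). \tag{4.5}$$

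By (4.1),

$$\Phi(Y)=N+\big(\kappa Y_0+Y+[A_0,X]-K\big)+\big((I+X)^{-1}-I\big)[A_0,X].$$

Hence $|\Phi(Y)|_*\le C_2\kappa^2$ with an absolute constant $C_2$. For small $\kappa$, the continuous map $\Phi$ sends the ball $|Y|_*\le C_2\kappa^2$ into itself. Brouwer's theorem gives $Y=\Phi(Y)$. Then $A:=A(Y)=A_*+K$, with $K\in\mathcal K$.

We check that $A$ is nonnegative.

*Positions with $|x-y|\ge2$.* Here $A_*\ge0$. The matrix $K$ vanishes on $\mathcal Z\cup\mathcal E$. On $\mathcal A\setminus\mathcal E$ it is at least $(\kappa-CC_2\kappa^2)/n>0$. So these entries are nonnegative.

They also satisfy $A_{xy}A_{yx}=0$. Indeed, we may assume that $(x,y)\in\mathcal Z$. If $A_{xy}\ne0$, then $U_{xy}\neq0$. Thus $(y,x)\in\mathcal E$, and so $A_{yx}=0$.

*The superdiagonal.* These entries equal $\delta(1-u_x)+o(1)$ and are positive.

*The diagonal.* It is constant and has sum $s_1=0$, so it vanishes.

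*The subdiagonal.* We have $A_{x,x-1}=\beta w_x$ for a scalar $\beta$. By the preceding facts,

$$s_2=\operatorname{tr}A^2=2\beta\sum_xw_xA_{x-1,x}. \tag{4.6}$$

The sum is positive and $s_2\ge0$, so $\beta\ge0$. ∎

Lemma 3.1 and Propositions 3.3 and 4.3 together prove the following theorem.

**Theorem 4.4.** *For all $M\ge1$ and $0<\varepsilon<1$ there is $n_0$ with the following property. If $n\ge n_0$ and a self-conjugate list $\{1,\lambda_2,\dots,\lambda_n\}$ satisfies (3.1), then it is the spectrum of an $n$-by-$n$ doubly stochastic matrix if and only if (1.1) holds.*

For small $\mu(\sigma)$, the conditions (3.1) follow from (1.1).

**Theorem 4.5.** *There is an absolute constant $c>0$ such that, for every $n$ and every self-conjugate list $\sigma=\{1,\lambda_2,\dots,\lambda_n\}$ with $\sum_{j\ge2}|\lambda_j|^3\le c$, the following are equivalent:*

(a) *$\sigma$ is the spectrum of an $n$-by-$n$ doubly stochastic matrix;*

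(b) *$\sigma$ is the spectrum of an $n$-by-$n$ nonnegative matrix;*

(c) *$s_1\ge0$ and $ns_2\ge s_1^2$.*

*For every fixed $c<1/2$, the equivalence holds for all $n\ge n_0(c)$.*

*Proof.* Only the implication (c) ⇒ (a) needs proof. Let $\mu(\sigma)\le c<1/2$. Then $|\lambda_j|\le c^{1/3}$ for $j\ge2$, and $s_k\ge1-c$ for $k\ge3$. As in (3.2), $s_1^3/n^2\le c+o(1)$, so $s_3-s_1^3/n^2\ge1-2c-o(1)$. Theorem 4.4 now gives the last assertion.

For the first assertion, put $n_1:=n_0(1/4)$ and $c:=\min\{1/4,n_1^{-3}\}$. Only the orders $n<n_1$ remain, and for these $|\lambda_j|\le1/n$. Let $Q$ be a real normal matrix with $Q\mathbf e=0$ and with eigenvalues $\lambda_2,\dots,\lambda_n$ on $\mathbf e^\perp$. Its entries are at most $1/n$ in modulus. So $J+Q$ is doubly stochastic with spectrum $\sigma$. ∎

## 5. DSIEP with prescribed entries.

The following version of the problem is considered in [17].

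**DSIEP-PE.** *Given $\sigma$, a set $\mathcal L$ of positions, and numbers $\hat A_{xy}\ge0$ for $(x,y)\in\mathcal L$, decide whether there is a doubly stochastic matrix $A$ with spectrum $\sigma$ and $A_{xy}=\hat A_{xy}$ on $\mathcal L$.*

We treat off-diagonal positions. Put

$$\omega:=\sum_{(x,y)\in\mathcal L,\ (y,x)\in\mathcal L}\hat A_{xy}\hat A_{yx}.$$

**Theorem 5.1.** *For all $M\ge1$ and $0<\varepsilon<1$ there are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\sigma$ be a self-conjugate list satisfying (3.1). Suppose that $\mathcal L$ consists of off-diagonal positions of a principal submatrix of order at most $\gamma n$, and that $0\le\hat A_{xy}\le M/n$ on $\mathcal L$. Then the DSIEP-PE is solvable if and only if*

$$s_1\ge0,\qquad s_2\ge s_1^2/n+\omega .$$

Thus a positive proportion of all entries may be prescribed. Any $\gamma n/2$ off-diagonal positions also qualify.

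*Proof.* Necessity follows from $\operatorname{tr}A^2\ge\sum_xA_{xx}^2+\omega$.

For sufficiency, let $\Omega$ be the set of all off-diagonal positions of the submatrix. Prescribe zero on $\Omega\setminus\mathcal L$, which does not change $\omega$. Fix $\kappa$ as before. Let $q>\ell+3$ be an integer, large in terms of $M$ and $\kappa$, and put $\gamma:=1/(4q)$. After a permutation, the indices of the submatrix are multiples of $q$ in $[n/4,3n/4]$. Then $S,U,B,V$ vanish on $\Omega$.

Put $\Omega^+:=\{(x+i,y):(x,y)\in\Omega,\ 0\le i\le2\}$. For $Z$ supported on $\Omega^+$, define

$$\tilde X^Z:=\frac1\delta\sum_{(x,y)\in\Omega^+}Z_{xy}\sum_{j=0}^{q-1}\Big(1-\frac jq\Big)E_{x+j+1,y+j},\qquad X^Z:=(I-J)\tilde X^Z(I-J).$$

The inner sums have disjoint supports, and each row and column of $\tilde X^Z$ has at most $Cn/q$ nonzero entries. By (4.2),

$$\delta[S,\tilde X^Z]=Z-\frac1q\sum_{(x,y)\in\Omega^+}Z_{xy}\sum_{j=1}^qE_{x+j,y+j}.$$

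Moreover $[U,\tilde X^Z]=0$, $\|B+V\|=o(1)$, and $|X^Z-\tilde X^Z|_*\le C|Z|_*/q$. Hence (3.5) gives, for large $n$,

$$|X^Z|_*\le C|Z|_*,\qquad \|X^Z\|\le C|Z|_*/q,\qquad |[A_0,X^Z]-Z|_*\le C|Z|_*/q. \tag{5.1}$$

Below, $Z$ ranges over the matrices supported on $\Omega$ with $|Z|_*\le M+1$. These satisfy $\|Z\|\le CM/q$.

*Case $\xi\Delta\ge\varepsilon/6$.* Take $A_0$ from Proposition 3.3. By (5.1),

$$(I+X^Z)^{-1}A_0(I+X^Z)=A_0+Z+G(Z),\qquad |G(Z)|_*\le CM^2/q\le\kappa/4 .$$

The map $Z\mapsto(\hat A-A_0-G(Z))|_\Omega$ sends the ball into itself, so it has a fixed point. The corresponding matrix equals $\hat A$ on $\Omega$ and is positive elsewhere.

*Case $\xi\Delta<\varepsilon/6$.* The reduction in Lemma 3.1 divides the prescribed entries by $1-\xi$. It divides both $\Delta$ and $\omega$ by $(1-\xi)^2$. After changing $M$ and $\varepsilon$, we may therefore assume that $s_1=0$ and $s_2\ge\omega$.

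For $|Y|_*\le2C_2\kappa^2$, take $X=X'+X''$ and $K$ as in Proposition 4.3. Put

$$Z^+:=(I+X'')Z,\qquad \hat X:=X+X^{Z^+}.$$

The matrix $Z^+$ is supported on $\Omega^+$, and

$$(I+\hat X)^{-1}Z^+-Z=-(I+\hat X)^{-1}(X'+X^{Z^+})Z .$$

The right side has $|\cdot|_*$-norm at most $C|X'+X^{Z^+}|_*\|Z\|\le CM^2/q$. Together with (5.1), this gives

$$A:=(I+\hat X)^{-1}A_0(I+\hat X)=A(Y)+Z+G(Y,Z),\qquad |G(Y,Z)|_*\le CM^2/q\le C_2\kappa^2 .$$

The continuous map

$$(Y,Z)\mapsto\big(\Phi(Y)+G(Y,Z),\ (\hat A-K)|_\Omega\big)$$

sends the product of the two balls into itself. At a fixed point, (4.5) gives $A=A_*+K+Z$. Thus $A=\hat A$ on $\Omega$.

Outside the symmetric set $\Omega$, the last part of the proof of Proposition 4.3 applies unchanged, except that (4.6) becomes

$$s_2-\omega=2\beta\sum_xw_xA_{x-1,x}.$$

Again $\beta\ge0$, so $A$ is doubly stochastic. ∎

## 6. Sharpness and examples.

Let $\rho_n$ be the supremum of the radii $\rho\le1$ for which every self-conjugate list of length $n$ with $\max_{j\ge2}|\lambda_j|\le\rho$ and (1.1) solves the DSIEP.

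**Theorem 6.1.** *We have $\rho_n=(1+o(1))n^{-1/3}$, and the same holds for the NIEP. The last assertion of Theorem 4.5 is false for every $c>1$. If the exponent 3 is replaced by any $p>3$, then Theorem 4.5 is false for every $c>0$.*

*Proof.* Put $n':=\lfloor(n-1)/3\rfloor$. Take $n'$ copies of the three roots of $z^3=-\rho^3$, and complete the list with 1 and zeros. Then $s_1=s_2=1$, so (1.1) holds. But $s_3=1-3n'\rho^3$, so no nonnegative matrix has this spectrum when $\mu(\sigma)=3n'\rho^3>1$. This proves the upper bound on $\rho_n$ and the assertion about $c>1$. If $3n'\rho^3=2$ and $p>3$, then $\sum_{j\ge2}|\lambda_j|^p\to0$, which proves the assertion about $p$.

For the lower bound, fix $0<b<1$. Suppose that (1.1) holds and $|\lambda_j|\le\rho:=bn^{-1/3}$ for $j\ge2$. Then $\mu(\sigma)\le1$, and $s_k=1+o(1)$ uniformly for $k\ge4$. Let $\zeta_k$ be the mean of $(\lambda_j/\rho)^k$ over $j\ge2$, and put $a:=\zeta_1\in[-1,1]$. By (3.3),

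$$s_3-s_1^3/n^2\ge s_3-3\xi s_2+2n\xi^3=1+b^3(\zeta_3-3a\zeta_2+2a^3)+o(1).$$

On the unit circle,

$$\operatorname{Re}\Big(z^3-3az^2+\big(\tfrac94a^2-3a\big)z+1+\tfrac94a^2\Big)=(1+\operatorname{Re}z)\big(2\operatorname{Re}z-1-\tfrac32a\big)^2\ge0 .$$

The left side is harmonic, so it is nonnegative on the whole disc. Averaging over the points $\lambda_j/\rho$ gives

$$\zeta_3-3a\zeta_2+2a^3\ge-1+\tfrac14a^2(3-a)\ge-1 .$$

Hence $s_3-s_1^3/n^2\ge1-b^3-o(1)$, and Theorem 4.4 applies. ∎

*Example 6.2.* A normalized Suleĭmanova spectrum has $\lambda_j\le0$ for $j\ge2$ and $s_1\ge0$. Johnson and Paparella [6, Problem 6.2] asked whether every such list is the spectrum of a doubly stochastic matrix. Symmetric solutions are known in Hadamard orders [6] and when $s_1\ge1/2$ [3].

Suppose that $\lambda_j\ge-1+\varepsilon$ for all $j$. Since $\sum_{j\ge2}|\lambda_j|\le1$, we have $\mu(\sigma)\le1$ and $s_k\ge1-(1-\varepsilon)^2\ge\varepsilon$ for $k\ge3$. Also $s_1^3/n^2\le n^{-2}$, and (1.1) follows from the Cauchy–Schwarz inequality. By Theorem 4.4, the answer is yes for all such lists once $n\ge n_0(\varepsilon)$. Our matrices are not symmetric.

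*Example 6.3.* One cannot take $\varepsilon=0$ in Theorem 4.4. The list $\{1,0,\dots,0,-1\}$ has $\mu(\sigma)=1$ and is the spectrum of a nonnegative matrix. A doubly stochastic matrix with this spectrum would be irreducible of period two. Its two cyclic classes would have equal size, which is impossible for odd $n$.

*Example 6.4.* The test spectra in [17] come from convex combinations of $n$ random permutation matrices. Suppose that the permutations are independent and uniform, and that the weights are $O(1/n)$ and independent of them. The matrix Bernstein inequality [15] then gives $\max_{j\ge2}|\lambda_j|=O(\sqrt{\log n/n})$ with probability tending to one. Such data lie well inside the disc of Theorem 6.1. For large $n$, any self-conjugate perturbation of them that stays in the disc of radius $0.99\,n^{-1/3}$ is solvable exactly when it satisfies (1.1).

## 7. Concluding remarks.

Two trace inequalities decide the DSIEP and the NIEP, in every order, when $\sum_{j\ge2}|\lambda_j|^3$ is below an absolute constant. On discs, this criterion is valid up to the radius $n^{-1/3}$, asymptotically, and no further. For large orders it extends, under (3.1), to small prescribed off-diagonal entries in a principal submatrix of small linear order.

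We have not computed the absolute constant in Theorem 4.5 or the thresholds $n_0$. The best constant for large orders lies between $1/2$ and $1$. Our argument needs a fixed margin in the third trace inequality, because it removes cycles of length two but not those of length three. A zero pattern that also excludes the latter would be the next step toward an exact criterion beyond the radius $n^{-1/3}$.
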